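# CONFIDENCE REGIONS DERIVED FROM ROBUST TESTS: THE NORMAL MEAN IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

The mean of a $k$-variate normal law with identity covariance is to be enclosed in a confidence region of smallest diameter, when about $\delta(Nk)^{1/2}$ of the $N$ observations may have been replaced by an adversary who has seen the sample. Let $k\to\infty$ and $k/N\to r^2\in[0,\infty)$. Under an explicit stability condition, the asymptotic minimax diameter among all procedures is determined, including its constant. It is attained by (L)-estimates of the projections. The condition holds for each $r$ if $\delta$ is small, and for $r=0$ exactly if $\delta\le\delta_0\approx0.39$. Where it fails, upper and lower bounds are obtained, and for $r>0$ the formula is shown to be no longer exact.

*Key words and phrases.* Simultaneous confidence intervals, (L)-estimates, adversarial contamination, least favorable pairs, Kac–Rice formula.

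## 0. Introduction

Huber (1968) obtained minimax intervals of prescribed width for a location parameter by inverting robust tests. Rieder (1980) developed the asymptotic version for a general real parameter, with contamination of the same order as the sampling error. Both theories are exact because one pair of contaminated laws is least favorable. This paper asks for the corresponding result when intervals are wanted simultaneously for all projections $u\cdot\theta$, $|u|=1$, of a normal mean of large dimension $k$. The sampling error is then $(k/N)^{1/2}$, and no test between two fixed parameter values can account for it.

For a contaminated fraction $\varepsilon$, the optimal error is known to have the order $(k/N)^{1/2}+\varepsilon$. See Chen, Gao and Ren (2018) and Minasyan and Zhivotovskiy (2023), and, for $\varepsilon$ near $\frac12$, Peng and Neykov (2026). Lugosi and Mendelson (2021) study trimmed means of projections, and Diakonikolas, Gao, Kane and Luo (2026) study the diameter of confidence regions when $\varepsilon$ is unknown. All these results leave constant factors open. The sharp constants of Gupta, Hopkins and Price (2023) concern laws of bounded covariance when the term $(k/N)^{1/2}$ is negligible. Those of Donoho and Montanari (2015) concern a class of regression (M)-estimates. We know of no earlier minimax constant for the present problem.

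Our main result (Theorem 3.1) reads as follows if $k/N\to\kappa>0$ and an adversary may replace a fraction $\varepsilon$ of the sample. Under the stability condition (3.4), the smallest attainable half-width tends, at every fixed confidence level, to the solution $w$ of

$$\int_\varepsilon^{1-\varepsilon}\Big[\Big(w-\frac{\Phi^{-1}(p+\varepsilon)-\Phi^{-1}(p-\varepsilon)}2\Big)^+\Big]^2dp=\kappa. \tag{0.1}$$

The function in square brackets is the weight function of a minimax (L)-estimate. No regularity is required of its competitors. If (3.4) fails, the minimax half-width is strictly smaller than $w$, and we only bound it.

The case $1\ll k\ll N$, with $\varepsilon$ of order $(k/N)^{1/2}$, is the analogue of Rieder's shrinking neighborhoods. For $\varepsilon$ up to about $0.39(k/N)^{1/2}$, the truncated score of the one-dimensional theory gives way to the minimax influence curve $\int_0^x(1-e^{(t^2-c^2)/2})^+dt$ (Theorem 3.2).

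The main work is the lower bound. We construct a least favorable pair of *samples* (Section 5), whose means differ in a direction that is tied to the noise. The rows of each sample are dependent, yet each sample can pass for a normal one after a negligible number of further replacements (Theorem 4.4).

The tools come from the study of random landscapes. The bound (2.4) and, for $\kappa>0$, the existence statement in Lemma 4.1(b) are due to Montanari and Zhou (2022, 2024). The latter rests on the iteration of Bolthausen (2014), and Vilucchio et al. (2025) combine the same two methods. Condition (3.4) is of the type of de Almeida and Thouless (1978). Kac–Rice computations for empirical risks are found in Maillard, Ben Arous and Biroli (2019) and Montanari and Saeed (2026). Passing between a random model and a planted one at subexponential cost is an idea of Achlioptas and Coja-Oghlan (2008), which Huang (2024) uses with a planted critical point.

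## 1. The model

A sample is an $N\times k$ matrix $X$. Under $P_\theta$ its rows are independent with law $\mathcal N(\theta,I_k)$, and we write $P=P_0$. Let $d_H(X,Y)$ be the number of rows in which $X$ and $Y$ differ. The statistician sees some $Y$ with $d_H(X,Y)\le n_N$. Throughout, as $N\to\infty$,

$$k=k_N\to\infty,\qquad r_N=(k/N)^{1/2}\to r\in[0,\infty),\qquad \frac{n_N}{(Nk)^{1/2}}\to\delta\in(0,\infty),\qquad r\delta<\tfrac12. \tag{1.1}$$

So the contaminated fraction is $n_N/N\sim\delta r_N$.

The unit sphere of $\mathbb R^k$ is $\mathbb S$, and $|\cdot|$ is the Euclidean norm of a vector or a matrix. The norm of $L^2(0,1)$ is $\|\cdot\|$. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Functions of a real variable act on vectors coordinatewise. Constants $C$ do not depend on $N$.

**DEFINITION 1.1.** A *region* is any map $Y\mapsto\mathcal C(Y)\subset\mathbb R^k$. Its *half-width* is $\frac12\sup_Y\operatorname{diam}\mathcal C(Y)$. Its *level* is $\inf_\theta P_\theta(\mathcal A_\theta)$, where

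$$\mathcal A_\theta=\{X:\ \theta\in\mathcal C(Y)\text{ for all }Y\text{ with }d_H(X,Y)\le n_N\}, \tag{1.2}$$

and inner measure is used if necessary. For $0<\alpha<1$, let $r_N\tau_N(\alpha)$ be the infimum of the half-widths of all regions of level at least $1-\alpha$.

A region of half-width $w$ amounts to simultaneous intervals of length $2w$ for all $u\cdot\theta$, $u\in\mathbb S$. Without contamination, Scheffé's intervals have half-width $r_N(1+o(1))$.

## 2. The risk of an (L)-estimate

For $y\in\mathbb R^N$ let $q_y(p)=y_{(\lceil Np\rceil)}$ be the empirical quantile function. Note that $\|q_y-q_{y'}\|\le N^{-1/2}|y-y'|$.

A *weight* is a bounded measurable function $J\ge0$ with $J(p)=J(1-p)$ and $\int J>0$, whose support is a compact subset of $(r\delta,1-r\delta)$. Put

$$T_J(y)=\frac{\int Jq_y}{\int J},\qquad \mathcal C_{J,\tau}(Y)=\{\theta:\ T_J(Yu)\le u\cdot\theta+r_N\tau\ \text{ for all }u\in\mathbb S\}. \tag{2.1}$$

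This region inverts a one-sided test in each direction. Since $T_J$ is odd, its half-width is at most $r_N\tau$.

The effect of contamination on the quantiles is measured by

$$m(p)=\frac{\Phi^{-1}(p+r\delta)-\Phi^{-1}(p-r\delta)}{2r},\qquad r\delta<p<1-r\delta. \tag{2.2}$$

For $r=0$ this is read as $\delta/\varphi(\Phi^{-1}(p))$. Outside the stated interval put $m=\infty$. The function $m$ is symmetric about $\frac12$. To the right of $\frac12$ it increases to infinity, with positive derivative.

The effect of the dimension is bounded by a form of Gordon's (1985) comparison theorem.

**LEMMA 2.1.** *Let $\Lambda:\mathbb R^N\to\mathbb R$ have Lipschitz constant $b$. Let $Z\sim P$, and let $g\in\mathbb R^N$ and $g'\in\mathbb R^k$ be independent and standard normal. Then*

$$\Pr\Big(\max_{u\in\mathbb S}\Lambda(Zu)\ge t\Big)\le2\Pr\big(\Lambda(g)+b|g'|\ge t\big). \tag{2.3}$$

PROOF. Take $G$ independent of $Z$. For unit vectors $u,v$, the covariance of the process $v\cdot Zu+G$ exceeds that of $v\cdot g+u\cdot g'$ by $(1-u\cdot u')(1-v\cdot v')$. This is nonnegative and vanishes for $u=u'$. Let $E\subset\{\Lambda\ge t\}$ be compact and $\epsilon>0$. Gordon's theorem, with the minimum over $(u,y)\in\mathbb S\times E$ and the maximum over $v$, gives

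$$\Pr\Big(\min_{u,y}|Zu-y|+G\ge\epsilon\Big)\ge\Pr\big(\operatorname{dist}(g,E)-|g'|\ge\epsilon\big).$$

The left event fails if $G\le0$ and some $Zu$ lies in $E$. The right event holds if $\Lambda(g)+b|g'|+b\epsilon\le t$. Let $E$ increase to $\{\Lambda\ge t\}$ and let $\epsilon\to0$. $\square$

Since $\|q_g-\Phi^{-1}\|\to0$ in probability, it follows that

$$\max_{u\in\mathbb S}\|q_{Zu}-\Phi^{-1}\|\le r+o_P(1). \tag{2.4}$$

**THEOREM 2.2.** *Let $J$ be a weight. The level of $\mathcal C_{J,\tau}$ tends to one if*

$$\tau>R(J):=\frac{\|J\|+\int Jm}{\int J}. \tag{2.5}$$

PROOF. By equivariance let $\theta=0$ and $X=Z$. Changing $n_N$ coordinates moves an order statistic by at most $n_N$ ranks. So for every admissible $Y$,

$$T_J(Yu)\int J\le\Lambda(Zu),\qquad \Lambda(y)=\int J(p)\,q_y(p+n_N/N)\,dp. \tag{2.6}$$

The function $\Lambda$ has Lipschitz constant $N^{-1/2}\|J\|$. By the symmetry of $J$,

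$$\int J(p)\,\Phi^{-1}(p+n_N/N)\,dp=r_N\Big(\int Jm+o(1)\Big). \tag{2.7}$$

Moreover, $E\int|q_g-\Phi^{-1}|\le N^{-1/2}\int(\Phi(1-\Phi))^{1/2}dx=o(r_N)$. Hence $\Lambda(g)+N^{-1/2}\|J\||g'|=r_N(\int Jm+\|J\|+o_P(1))$, and Lemma 2.1 applies. $\square$

REMARK. The influence curve of $T_J$ is $IC(x)=\int_0^xJ(\Phi(t))\,dt/\int J$. For $r=0$,

$$R(J)=\big(E\,IC'(G)^2\big)^{1/2}+\delta\,(\sup IC-\inf IC).$$

The second term also occurs in Theorem 2.2 of Rieder (1980). His first term is a multiple of $(E\,IC(G)^2)^{1/2}$. In the present bound, the derivative of the influence curve takes the place of the curve itself.

## 3. The minimax result

For $\tau\ge m(\frac12)$ define

$$J_\tau=(\tau-m)^+,\qquad f_\tau(x)=J_\tau(\Phi(x)-r\delta), \tag{3.1}$$

$$K_0(\tau)=Ef_\tau(G)^2=\|J_\tau\|^2,\qquad K_1(\tau)=Ef_\tau'(G)^2. \tag{3.2}$$

Both $K_0$ and $K_1$ vanish at $m(\frac12)$, increase strictly in $\tau$, and are continuous in $(\tau,\delta)$. Since $K_0$ is unbounded, there is a unique $\tau^*$ with

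$$\int[(\tau^*-m)^+]^2\,dp=1. \tag{3.3}$$

For $r>0$ this is (0.1), with $w=r\tau^*$, $\kappa=r^2$ and $\varepsilon=r\delta$.

Put $J^*=J_{\tau^*}$. Every weight satisfies $\int J(\tau^*-m)\le\int JJ^*\le\|J\|$, with equality for $J=J^*$. So $J^*$ minimizes $R$, and $R(J^*)=\tau^*$. We call $(r,\delta)$ *stable* if

$$K_1(\tau^*)\le1. \tag{3.4}$$

In general, let $\tau_1$ be the largest number with $K_0(\tau_1)\le1$ and $K_1(\tau_1)\le1$. Put $\underline\tau=\tau_1+a$, where $a\ge0$ solves $E(f_{\tau_1}(G)+a)^2=1$. In the stable case $\underline\tau=\tau^*$.

**THEOREM 3.1.** *Assume* (1.1) *and let $0<\alpha<1$.*

(a) *We have $\underline\tau\le\liminf\tau_N(\alpha)\le\limsup\tau_N(\alpha)\le\tau^*$.*

(b) *If $(r,\delta)$ is stable, then $\tau_N(\alpha)\to\tau^*$. For $\tau>\tau^*$ the level of $\mathcal C_{J^*,\tau}$ tends to one. For $\tau<\tau^*$ the level of every sequence of regions of half-width at most $r_N\tau$ tends to zero.*

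(c) *If $r>0$ and $(r,\delta)$ is not stable, then $\limsup\tau_N(\alpha)<\tau^*$.*

The upper bound in (a) is Theorem 2.2. Part (b) follows from that theorem and (a), since $\alpha$ is arbitrary. The lower bound and part (c) are proved in Section 5. We first examine the stability condition.

**THEOREM 3.2.** (a) *For each $r\ge0$, the pair $(r,\delta)$ is stable for all sufficiently small $\delta$.*

(b) *Let $r=0$, and let $c>0$ solve*

$$\delta^2\int_{-c}^c\Big(\frac1{\varphi(c)}-\frac1{\varphi(x)}\Big)^2\varphi(x)\,dx=1. \tag{3.5}$$

*Then $\tau^*=\delta/\varphi(c)$, and the influence curve of $T_{J^*}$ is proportional to $\int_0^x(1-e^{(t^2-c^2)/2})^+dt$. There is a constant $\delta_0$, numerically about $0.39$, such that stability holds if and only if $\delta\le\delta_0$. As $\delta\to0$,*

$$\tau^*=1+(2+o(1))\,\delta\,\big(2\log(1/\delta)\big)^{1/2}. \tag{3.6}$$

PROOF. (a) Where $f_\tau(x)>0$, write $m=\tau-f_\tau(x)\in[0,\tau]$. Differentiation gives

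$$f_\tau'(x)=\frac{e^{-2rm(x-rm)}-1}{2r}, \tag{3.7}$$

which is read as $-mx$ for $r=0$. As $\delta\to0$, we have $m\to0$ pointwise, and so $\tau^*\to1$. Then $|f'_{\tau^*}(x)|\le Ce^{C|x|}$, and $K_1(\tau^*)\to0$ by dominated convergence.

(b) Here $f_\tau=(\tau-\delta/\varphi)^+$, which gives the first two assertions. By (3.5), $c$ decreases from $\infty$ to $0$ as $\delta$ increases. Further, $K_0(\tau^*)-K_1(\tau^*)=\delta^2\Theta(c)$, where $\Theta(0)=0$ and

$$\Theta'(c)=\frac{2c^2}{\varphi(c)}\Big(2\int_0^1e^{c^2(1-s^2)/2}ds-3\Big).$$

So $\Theta$ first decreases and then increases to infinity. Its single positive zero, near $1.315$, determines $\delta_0$.

Finally, (3.5) reads $1=\tau^{*2}(2\Phi(c)-1)-4\tau^*\delta c+\delta^2\int_{-c}^c dx/\varphi(x)$. As $\delta\to0$ we have $\varphi(c)\sim\delta$, so that $\tau^{*2}-1=4\tau^*\delta c+O(\delta/c)$. This yields (3.6). $\square$

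REMARKS. (1) Let $k/N=0.1$, with five percent contamination. Numerically $K_1(\tau^*)\approx0.8$, and the minimax half-width is about $0.51$. The sampling error alone is $0.32$, and the minimax bias alone is $0.13$. For the unstable pair $r=0$, $\delta=1$, the bounds in Theorem 3.1(a) are about $3.98$ and $4.06$. No proof uses these values.

(2) A ball around a point estimate is a region. So $r_N\underline\tau$ is also an asymptotic lower bound for the worst-case error of every point estimate. By (3.6), no error bound $(1+o(1))(k/N)^{1/2}+C\varepsilon$ with a universal $C$ can hold under adversarial replacement, although $C((k/N)^{1/2}+\varepsilon)$ is attainable.

## 4. A hidden direction in a normal sample

In this section $f_N$ and $f$ are functions with the following properties.

(4.1) They are nonnegative, uniformly bounded and uniformly Lipschitz, and each is continuously differentiable except at two points. We have $r_Nf_N'\ge-\frac12$, and $f_N\to f$ uniformly. Also $f_N'(x_N)\to f'(x)$ whenever $x_N\to x$ and $x$ is not exceptional for $f$. The limit $f$ is not constant, and $Ef(G)^2=1$.

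Put $F_N=r_Nf_N$. Let $g\in\mathbb R^N$ and the $N\times k$ matrix $\Gamma$ be independent and standard normal. Let $h=F_N(g)$, and let $\Pi_h$ be the orthogonal projection on the span of $h$. For $u\in\mathbb S$, denote by $Q_u$ the law of

$$Z=(g+h)u^\top+(I-\Pi_h)\,\Gamma\,(I-uu^\top). \tag{4.2}$$

Denote by $Q$ the joint law of $(u,Z)$ for uniformly distributed $u$. We shall compare $Q$ with $P$.

The maps $x\mapsto x+F_N(x)$ are increasing and uniformly bi-Lipschitz. Define $\psi_N$ by $\psi_N(0)=0$ and $\psi_N'(x+F_N(x))=F_N(x)$. Then, for some $b>0$,

$$\psi_N''(x+F_N(x))=\frac{F_N'(x)}{1+F_N'(x)}\in[-1,1-b]. \tag{4.3}$$

With any pair $(u,Z)$ associate $y=Zu$, $h=\psi_N'(y)$ and $g=y-h$. This agrees with (4.2). Under $Q$, the vector $u$ is a critical point on $\mathbb S$ of

$$\Psi(u)=\sum_{i=1}^N\psi_N((Zu)_i).$$

Under $P$, let $\hat u$ be a maximizer of $\Psi$, and let $\hat g$ be the associated vector. We select $\hat u$ measurably after an independent uniform rotation, so that it is uniformly distributed.

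**LEMMA 4.1.** *Let $q^*=\Phi^{-1}+rf\circ\Phi^{-1}$ and $\Delta=\min_{u\in\mathbb S}\|q_{Zu}-q^*\|$. Under $P$:*

(a) *$\|q_{\hat g}-\Phi^{-1}\|^2\le C\Delta+o_P(1)$.*

(b) *If $Ef'(G)^2\le1$, then $\Delta=o_P(1)$.*

PROOF. (a) Put $\hat q=q_{Z\hat u}$ and $q_N=\Phi^{-1}+F_N\circ\Phi^{-1}$, so that $\|q_N-q^*\|\to0$. The function $y\mapsto\psi_N(y)-\frac12(y-x)^2$ has second derivative at most $-b$, and is maximal at $x+F_N(x)$. Hence

$$\tfrac b2\|\hat q-q_N\|^2\le\Big(\int\psi_N(q_N)-\int\psi_N(\hat q)\Big)+\tfrac12\big(\|\hat q-\Phi^{-1}\|^2-\|q_N-\Phi^{-1}\|^2\big).$$

The first term is at most $C\Delta+o(1)$, because $\hat u$ is a maximizer and $\psi_N$ is uniformly Lipschitz. The second is at most $o_P(1)$, by (2.4). Now apply the inverse of $x\mapsto x+F_N(x)$.

(b) For standard normal variables $W,W'$ with correlation $\rho$, put $\xi(\rho)=Ef(W)f(W')$. By the Hermite expansion, $\xi$ is a power series with nonnegative coefficients, and

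$$0<\xi(0)<1,\qquad\xi(1)=1,\qquad\xi'(1)=Ef'(G)^2\le1.$$

Therefore $\rho<\xi(\rho)<1$ on $[0,1)$. The numbers $\rho_1=Ef(G)$, $\rho_{j+1}=\xi(\rho_j)$ increase strictly to one.

Fix $t\ge2$. Let $W_1,\dots,W_t$ be centered and jointly normal, with unit variances and $EW_iW_j=\rho_i$ for $i<j$. They can be realized as a Brownian motion at the times $\rho_j$ plus independent noise, so their covariance is nonsingular. The sequence $1,f(W_1),\dots,f(W_{t-1})$ has the same Gram matrix. Orthonormalize both sequences. This gives independent standard normal variables $G_j$, orthonormal functions $U_j(G_1,\dots,G_{j-1})$, and a unit vector $(\beta_j)$ with

$$W_t=\sum\beta_jG_j,\qquad f(W_{t-1})=\sum\beta_jU_j.$$

We now expose $Z$ in $t$ steps. These produce orthonormal $a_j\in\mathbb R^N$, orthonormal $v_j\in\mathbb R^k$, and independent standard normal $g_j\in\mathbb R^N$. Before step $j$, the block of $Z$ orthogonal to the earlier $a_i$ and $v_i$ is conditionally standard normal.

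Obtain $a_j$ by orthonormalizing $N^{-1/2}U_j(g_1,\dots,g_{j-1})$ against the earlier $a_i$, with an arbitrary choice in the degenerate case. Let $s_jv_j$, $s_j>0$, be the component of $Z^\top a_j$ orthogonal to the earlier $v_i$. Then $s_j^2$ is $\chi^2_{k-j+1}$. Since $Z^\top a_i$ lies in the span of $v_1,\dots,v_i$, the vector $Zv_j-s_ja_j$ is orthogonal to $a_1,\dots,a_j$. It is conditionally standard normal in that subspace. Complete it to $g_j$ with $j$ independent normal variables. The remaining block is still standard normal.

By the law of large numbers, $|a_j-N^{-1/2}U_j(g_1,\dots,g_{j-1})|=o_P(1)$. For the unit vector $u=\sum\beta_jv_j$ we have $Zu=\sum\beta_j(g_j+k^{1/2}a_j)+O_P(1)$. This lies within $o_P(N^{1/2})$ of a vector of independent copies of $W_t+rf(W_{t-1})$. As $q^*$ is the quantile function of $W_t+rf(W_t)$, we obtain

$$\Delta\le r(2-2\rho_t)^{1/2}+o_P(1).$$

Let $t\to\infty$. $\square$

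The next lemma will control the Hessian of $\Psi$. Write $\det_+M=\det M$ if $M$ is nonnegative definite, and $\det_+M=0$ otherwise. Let $\sigma$ be a finite measure with compact support in $(-\infty,1)$. For $0<t\le1$ put

$$z(t)=\frac1t+\int\frac{t\,\sigma(dx)}{1-tx},\qquad L(\ell,t)=\ell t-1-\log t+\int\frac{\log(1-tx)+tx}{x^2}\,\sigma(dx),$$

where the last integrand is extended continuously to $x=0$. Note that $\partial L/\partial t=\ell-z(t)$.

**LEMMA 4.2.** *Let $D=D_N$ be symmetric $N\times N$ matrices of bounded operator norm, with $k^{-1}\operatorname{tr}D^j\to\int x^{j-2}d\sigma$ for all $j\ge2$. Let $\Gamma$ be standard normal of size $N\times(k-1)$, and put $B=k^{-1}(\Gamma^\top D\Gamma-(\operatorname{tr}D)I)$. For real numbers $\ell_N$ put*

$$\omega=\limsup\Big[\frac1{2k}\log E\,{\det}_+(\ell_NI-B)^2-L(\ell_N,1)\Big].$$

(a) *If $\int(1-x)^{-2}d\sigma\le1$, then $\omega\le0$.*

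(b) *If $\int(1-x)^{-2}d\sigma>1$ and $\ell_N\to z(1)$, then $\omega<0$.*

PROOF. By Wick's formula, the $j$th moment of the mean spectral law of $B$ is a polynomial in $1/k$ and the numbers $k^{-1}\operatorname{tr}D^i$, $2\le i\le j$. Its coefficients do not involve $N$. As in the Marchenko–Pastur theorem, the part free of $1/k$ is the sum over noncrossing partitions, singletons being removed by the centering. So the mean spectral law converges, with all moments, to the compactly supported law $\mu$ with free cumulants $0$ and $\int x^{j-2}d\sigma$, $j\ge2$. Near infinity, the Cauchy transform of $\mu$ is therefore the inverse function of $z$; see Nica and Speicher (2006).

The function $t^2z'(t)=-1+\int t^2(1-tx)^{-2}d\sigma$ is increasing. Let $t_0$ be the largest $t\le1$ such that $z'<0$ on $(0,t)$. The inverse of $z$ continues the Cauchy transform analytically along $(z(t_0),\infty)$, with real values. By Stieltjes inversion, $\mu$ has no mass there. Hence, for $t<t_0$,

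$$\int\frac{\mu(dx)}{z(t)-x}=t,\qquad\int\log(z(t)-x)\,\mu(dx)=L(z(t),t).$$

The second identity holds because both sides have derivative $tz'(t)$ and equal $-\log t+o(1)$ as $t\to0$. Bound the logarithm by its tangent at $z(t)-x$, and let $t\to t_0$. With $\log0=-\infty$, this gives for every real $\ell$

$$\int\log\big((\ell-x)^+\big)\,\mu(dx)\le L(\ell,t_0). \tag{4.4}$$

Passing to a subsequence, let $\ell_N\to\ell\in[-\infty,\infty]$. Suppose first that $\ell$ is finite. For $\epsilon>0$ put $V=2\sum\log\max(\ell_N-x_j,\epsilon)$, where the $x_j$ are the eigenvalues of $B$. As a function of $\Gamma$, this satisfies $|\nabla V|\le4|D\Gamma|/(\epsilon k)$. The Gaussian inequality of Maurey and Pisier (Pisier 1986) states that

$$Ee^{V-EV}\le Ee^{\pi^2|\nabla V|^2/8}.$$

The right side is bounded, since $\operatorname{tr}D^2=O(k)$. Also $EV/(2k)\to\int\log\max(\ell-x,\epsilon)\,d\mu$. Letting $\epsilon\to0$ and using (4.4), we find

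$$\omega\le L(\ell,t_0)-L(\ell,1).$$

In case (a), $t_0=1$. In case (b), $t_0<1$ and $z$ increases strictly on $[t_0,1]$. So $\partial L/\partial t=z(1)-z(t)>0$ on $[t_0,1)$, and $\omega<0$.

If $\ell$ is infinite, use $\det_+M\le t^{-(k-1)}e^{t\operatorname{tr}M}$, with $t=\frac12$ for $\ell=\infty$ and $t=2$ for $\ell=-\infty$. Since $Ee^{-2t\operatorname{tr}B}$ is bounded and $L(\ell_N,1)=\ell_N+O(1)$, we obtain $\omega=-\infty$. $\square$

**LEMMA 4.3.** *Let $\epsilon_N\to0$ and $\mathcal T_N=\{g\in\mathbb R^N:\|q_g-\Phi^{-1}\|\le\epsilon_N\}$.*

(a) *If $Ef'(G)^2\le1$, then, uniformly over Borel sets $\mathcal E$,*

$$P\big((\hat u,Z)\in\mathcal E,\ \hat g\in\mathcal T_N\big)\le e^{o(k)}Q(\mathcal E)^{1/2}.$$

(b) *If $r>0$ and $Ef'(G)^2>1$, then $P(\hat g\in\mathcal T_N)\to0$.*

PROOF. Let $Z_\perp$ be the restriction of $Z$ to $u^\perp$. The spherical gradient of $\Psi$ at $u$ is $Z_\perp^\top h$. Given $y$, it is normal with covariance $|h|^2I$. At a critical point the negative Hessian is

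$$M=\lambda I-Z_\perp^\top\operatorname{diag}(d_i)Z_\perp,\qquad\lambda=y\cdot h,\quad d_i=\psi_N''(y_i).$$

By the Kac–Rice formula (Azaïs and Wschebor 2009, Chapter 6), the probability in (a) is at most

$$\int_{\mathbb S}du\int_{\{g\in\mathcal T_N\}}\prod_i\varphi(y_i)\,(2\pi|h|^2)^{-(k-1)/2}\,E\big[1_{\mathcal E}\,{\det}_+M\ \big|\ y,\ Z_\perp^\top h=0\big]\,dy, \tag{4.5}$$

where $du$ is surface measure.

The exceptional points of $f_N$ cause no difficulty here. The critical pairs $(u,Z)$ with $h\ne0$ form a Lipschitz manifold of dimension $Nk$, and the Kac–Rice formula is the area formula for its projection on $Z$. The manifold is $C^1$ off the null set where some $g_i$ is exceptional, and the projection of that set is null.

Substitute $y=g+h$. Then $dy=dg/\prod(1-d_i)$ and $|y|^2=|g|^2+2\lambda-|h|^2$. On $\mathcal T_N$ we have $|h|^2=k+o(k)$, uniformly. The area of $\mathbb S$ is $(2\pi e/k)^{k/2}e^{o(k)}$. So (4.5) equals

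$$E_Q\Big[1_{\mathcal E}1_{\{g\in\mathcal T_N\}}\exp\Big(k-\lambda-\sum\log(1-d_i)+o(k)\Big)\,{\det}_+(M/k)\Big]. \tag{4.6}$$

Condition on $u$ and $g$. Then $M/k$ has the law of $\ell_NI-B$ in Lemma 4.2, with

$$D=(I-\Pi_h)\operatorname{diag}(d_i)(I-\Pi_h),\qquad\ell_N=(\lambda-\operatorname{tr}D)/k.$$

The matrix $D$ differs from $\operatorname{diag}(d_i)$ by a bounded matrix of rank at most two. So $\operatorname{tr}D^j=\sum d_i^j+O(1)$. Along any sequence $g\in\mathcal T_N$, the measures with mass $d_i^2/k$ at $d_i$ converge weakly to the measure $\sigma$ given by

$$\int\chi\,d\sigma=E\Big[\Big(\frac{f'}{1+rf'}\Big)^2\chi\Big(\frac{rf'}{1+rf'}\Big)\Big],\qquad f'=f'(G).$$

This follows from (4.1) and (4.3). In particular, $\int(1-x)^{-2}d\sigma=Ef'(G)^2$, and the exponent in (4.6) is $-kL(\ell_N,1)+o(k)$.

Since the sequence $g\in\mathcal T_N$ was arbitrary, Lemma 4.2 holds uniformly on $\mathcal T_N$. Assertion (a) follows by the Cauchy–Schwarz inequality.

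If $r>0$, then Stein's identity $EGf(G)=Ef'(G)$ gives

$$\ell_N\to1+\frac1rE\Big[Gf(G)-\frac{f'}{1+rf'}\Big]=1+E\frac{f'^2}{1+rf'}=z(1).$$

In case (b), therefore, Lemma 4.2(b) shows that (4.6) tends to zero. $\square$

We now turn this weak comparison of measures into a statement about replacements. For $0<\eta<1$ put $Z^\eta=(1-\eta^2)^{1/2}Z+\eta\,\Xi$, where $\Xi$ is an independent standard normal matrix.

**THEOREM 4.4.** *Assume* (4.1) *and $Ef'(G)^2\le1$. Let $\mathcal B_N$ be compact sets with $\liminf P(\mathcal B_N)>0$. Then, for each $\eta\in(0,1)$,*

$$Q\big(d_H(Z^\eta,\mathcal B_N)\le\eta(Nk)^{1/2}\big)\to1.$$

PROOF. We use two concentration inequalities:

$$\Pr(\mathcal B)\Pr\big(d_H(\cdot,\mathcal B)\ge t\big)\le e^{-t^2/N},\qquad\Pr(\mathcal B)\Pr\big(\operatorname{dist}(\cdot,\mathcal B)\ge t\big)\le e^{-t^2/4}. \tag{4.7}$$

The first holds for $N$ independent rows (Talagrand 1995, Proposition 2.1.1). The second holds for a standard normal vector and Euclidean distance (Maurey 1991).

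Let $\mathcal B'$ be the set of matrices within $\frac12\eta(Nk)^{1/2}$ replacements of $\mathcal B_N$. Then $P(\mathcal B')\to1$, by (4.7). Let $\mathcal B''$ be the set of $Z$ with $\Pr(Z^\eta\in\mathcal B'\mid Z)\ge\frac12$. Since $Z\mapsto Z^\eta$ preserves $P$, also $P(\mathcal B'')\to1$. We claim that

$$k^{-1/2}\operatorname{dist}(Z,\mathcal B'')\to0\quad\text{in }Q\text{-probability}. \tag{4.8}$$

Fix $\epsilon>0$, and let $\mathcal U=\{u:Q_u(\mathcal B'')<e^{-\epsilon^2k/8}\}$. By Lemma 4.1 we can choose $\mathcal T_N$ with $P(\hat g\in\mathcal T_N)\to1$. Lemma 4.3(a), applied to $\mathcal U\times\mathcal B''$, then gives $P(\hat u\in\mathcal U)\to0$. As $\hat u$ is uniform, the uniform measure of $\mathcal U$ tends to zero.

Let $u\notin\mathcal U$. By (4.7), with probability at least $1-e^{-\epsilon^2k/8}$, the pair $(g,\Gamma)$ lies within $\epsilon k^{1/2}$ of a pair $(g^\circ,\Gamma^\circ)$ which (4.2) maps into $\mathcal B''$. With probability tending to one, $|h|\ge\frac12k^{1/2}$ and $\Gamma$ has operator norm at most $CN^{1/2}$. In that event

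$$|\Pi_h-\Pi_{h^\circ}|\le C|h-h^\circ|/|h|\le Cr_N\epsilon.$$

The two matrices (4.2) then differ by at most $C\epsilon k^{1/2}$. This proves (4.8).

Now let $|Z-Z^\circ|\le\epsilon k^{1/2}$ with $Z^\circ\in\mathcal B''$. The Cauchy–Schwarz inequality for a normal shift gives $\Pr(Z^\eta\in\mathcal B'\mid Z)\ge\frac14e^{-\epsilon^2k/\eta^2}$. Given $Z$, the rows of $Z^\eta$ are independent. So (4.7) yields

$$\Pr\big(d_H(Z^\eta,\mathcal B')\ge\tfrac12\eta(Nk)^{1/2}\ \big|\ Z\big)\le4\exp\big(\epsilon^2k/\eta^2-\eta^2k/4\big).$$

This tends to zero if $\epsilon<\eta^2/2$. $\square$

## 5. Construction of a least favorable pair

The second term of (4.2) depends on $g$ only through $h$, and it is unchanged when $u$ is replaced by $-u$. For the functions (3.1), this allows two samples with different means to share most of their rows.

**LEMMA 5.1.** *Let $r>0$ and $\tau>m(\frac12)$. There is a pair $(G,\tilde G)$ of standard normal variables with $f_\tau(G)=f_\tau(\tilde G)$ and*

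$$\Pr\big(G+\tilde G+2rf_\tau(G)\ne2r\tau\big)\le2r\delta.$$

PROOF. Write $\{m<\tau\}=(p_0,1-p_0)$. Then $f_\tau$ is positive exactly on $(x_-,x_+)$, where $x_-=\Phi^{-1}(p_0+r\delta)$ and $x_+=-\Phi^{-1}(p_0-r\delta)$. Note that

$$x_-+x_+=2r\tau,\qquad\Phi(x_-)-(1-\Phi(x_+))=2r\delta.$$

On $(x_-,x_+)$, pair $x=\Phi^{-1}(p+r\delta)$ with $\tilde x=\Phi^{-1}(1-p+r\delta)$. This preserves the normal law and $f_\tau$, and $x+\tilde x=2rm(p)=2r(\tau-f_\tau(x))$.

Next, pair the mass at each $x>x_+$, in both orders, with an equal mass at $2r\tau-x<x_-$. This is possible because $\varphi(2r\tau-x)\ge\varphi(x)$. The mass left over is $2r\delta$, and on it we put $\tilde G=G$. $\square$

PROOF OF THE LOWER BOUND IN THEOREM 3.1(a). Choose $\tau'\in(m(\frac12),\tau_1)$. Choose $\delta'<\delta$ so close to $\delta$ that, with $\delta'$ in place of $\delta$, we still have $\tau'>m(\frac12)$, $K_0(\tau')<1$ and $K_1(\tau')<1$. Let $f=f_{\tau'}+a'$, formed with $(r,\delta')$, where $a'>0$ is determined by $Ef(G)^2=1$. By continuity, $\tau=\tau'+a'$ can be made arbitrarily close to $\underline\tau$.

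Let $f_N=f_{\tau'}+a'$, formed with $(r_N,\delta')$. Then (4.1) holds for large $N$. Indeed, $r_Nf_N'\ge-\frac12$ by (3.7). The remaining properties hold because $(x-\Phi^{-1}(\Phi(x)-2r\delta'))/(2r)$ is smooth in $(x,r)$, also at $r=0$, and crosses the level $\tau'$ at two points with nonzero slope.

Let the coordinates of $(g,\tilde g)$ be independent copies of the pair in Lemma 5.1, formed with $(r_N,\delta',\tau')$. Then $F_N(g)=F_N(\tilde g)=h$. With common $u$ and $\Gamma$, put

$$Z=(g+h)u^\top+(I-\Pi_h)\Gamma(I-uu^\top),\qquad\tilde Z=-(\tilde g+h)u^\top+(I-\Pi_h)\Gamma(I-uu^\top).$$

Both $(u,Z)$ and $(-u,\tilde Z)$ have law $Q$. Fix $\eta\in(0,1)$ with $2\delta'+3\eta<2\delta$, and use the same $\Xi$ for both matrices. With $\mathbf 1=(1,\dots,1)^\top$, put

$$\tilde\theta=\theta+2(1-\eta^2)^{1/2}r_N\tau u,\qquad X=\mathbf 1\theta^\top+Z^\eta,\qquad\tilde X=\mathbf 1\tilde\theta^\top+\tilde Z^\eta.$$

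The $i$th rows of $X$ and $\tilde X$ coincide if $g_i+\tilde g_i+2h_i=2r_N\tau$. By Lemma 5.1, the number of indices for which this fails is binomial with mean at most $2\delta'(Nk)^{1/2}$. So, with probability tending to one,

$$d_H(X,\tilde X)\le(2\delta'+\eta)(Nk)^{1/2}. \tag{5.1}$$

Now let any sequence of regions of level at least $1-\alpha$ be given. Let $[\theta]$ be the rounding of $\theta$ to a lattice so fine that $|\theta-[\theta]|\le1/N$. For each lattice point $\zeta$ choose a compact set $\mathcal A'_\zeta\subset\mathcal A_\zeta$ with $P_\zeta(\mathcal A'_\zeta)\ge(1-\alpha)/2$. Then $P_\theta(\mathcal A'_{[\theta]})\ge(1-\alpha)/3$ for all $\theta$ and large $N$. Theorem 4.4 holds for arbitrary sequences of sets, and hence

$$\sup_\theta\Pr\big(d_H(X,\mathcal A'_{[\theta]})>\eta(Nk)^{1/2}\big)\to0. \tag{5.2}$$

Take $\theta$ independent of all other variables and uniform on a large cube. If the cube is large enough, the laws of $(\theta,X)$ and $(\tilde\theta,\tilde X)$ differ by at most $1/N$ in total variation. So, with probability tending to one, (5.1) holds, $X$ is within $\eta(Nk)^{1/2}$ replacements of $\mathcal A_{[\theta]}$, and $\tilde X$ is within as many of $\mathcal A_{[\tilde\theta]}$.

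Fix such an outcome. The sets $\mathcal A_{[\theta]}$ and $\mathcal A_{[\tilde\theta]}$ contain two samples that differ in at most $(2\delta'+3\eta)(Nk)^{1/2}\le2n_N$ rows. Some $Y$ is within $n_N$ replacements of both. By (1.2), $\mathcal C(Y)$ contains both $[\theta]$ and $[\tilde\theta]$. The half-width is therefore at least $(1-\eta^2)^{1/2}r_N\tau-1/N$. Divide by $r_N$, and let $N\to\infty$, then $\eta\to0$, then $\tau\to\underline\tau$. $\square$

PROOF OF THEOREM 3.1(c). Take $f_N=f=f_{\tau^*}$. By (3.7), $\inf rf'>-\frac12$, so (4.1) holds for large $N$. By assumption, $Ef'(G)^2>1$.

Suppose that $\limsup\tau_N(\alpha)\ge\tau^*$. Along a subsequence there are $\epsilon_N\to0$ such that $\mathcal C_{J^*,\tau^*-\epsilon_N}$ has level less than $1-\alpha$. Use (2.6), (2.7) and the identity $\tau^*\int J^*=1+\int J^*m$. With probability at least $\alpha$, there is then a $u$ for which $e=q_{Zu}-\Phi^{-1}$ satisfies

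$$\int J^*(p-n_N/N)\,e(p)\,dp\ge r-o(1).$$

The functions $J^*(\cdot-n_N/N)$ converge in $L^2$ to the unit vector $f\circ\Phi^{-1}$, while $\|e\|\le r+o_P(1)$ by (2.4). So on this event $\Delta\le\|e-rf\circ\Phi^{-1}\|=o_P(1)$. By Lemma 4.1(a), $P(\hat g\in\mathcal T_N)\ge\alpha/2$ along the subsequence, for suitable sets $\mathcal T_N$. This contradicts Lemma 4.3(b). $\square$

## 6. Complementary remarks

Suppose that, besides the $n_N$ replacements, up to $n'_N\sim\varepsilon(Nk)^{1/2}$ arbitrary rows may be inserted anywhere in the sample. Two samples that differ in at most $2n_N+n_N'$ rows then have a common contaminated version. Conversely, two samples with a common version differ, after reordering, in at most that many rows. The sets (1.2) belonging to $\mathcal C_{J,\tau}$ are invariant under reordering. Form them for $\lceil n_N+n'_N/2\rceil$ replacements, and report all $\theta$ for which $Y$ could have come from $\mathcal A_\theta$. It follows that the conclusions of Theorem 3.1 about $\tau_N(\alpha)$ hold with $2\delta$ replaced throughout by $\varepsilon+2\delta$. The same combination governs Rieder's result.

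If $r>0$ and (3.4) is strict, then $J^*$ is the only minimax weight, up to a factor and null sets. To see this, let $J$ be another weight. Add a small smooth function of compact support to $f_{\tau^*}$ and renormalize, so as to obtain an $f$ with $Ef(G)^2=1$, $Ef'(G)^2<1$ and

$$\int J(p)\,f(\Phi^{-1}(p+r\delta))\,dp>\int JJ^*.$$

The proof of Lemma 4.1(b) applies to this $f$ and provides a direction $u$. Moving the $n_N$ rows with the smallest projections far out along $u$ gives equality in (2.6). Since $m+J^*\ge\tau^*$, the level of $\mathcal C_{J,\tau}$ tends to zero for some $\tau>\tau^*$. In particular, trimmed means are not minimax in this case.

Rieder's neighborhoods consist of laws of independent observations. By coupling, Theorem 2.2 covers independent observations whose laws are within total variation $\delta r_N$ of the normal. The lower bound, however, uses replacements that depend on the whole sample, and is not claimed for those smaller neighborhoods. The minimax constant for unstable $(r,\delta)$ is not determined here, nor is the one for point estimates, and we have not considered the cost of computing the region (2.1).
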